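# Regularizing the Computable Generalized Hessian by the D-Gap Function: Newton-Type Methods for Degenerate Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computable generalized Hessian of Sun, Fukushima and Qi yields a superlinearly convergent Newton method for the D-gap function $g$ of a variational inequality, provided that the constraints satisfy a constant rank condition. We show that without this condition the method can have attracting cycles arbitrarily near the solution, even for two $C^\infty$ convex constraints with a Slater point. We then add $\sigma I$ to the matrix in their formula that may degenerate, and take $\sigma$ to be the current value of $g$. The construction extends to sets $\{y\mid h(y)\in K\}$, where $K$ is closed, convex and semialgebraic (or definable) and $h$ is $C^2$ and convex relative to $K$. The resulting method is locally Q-superlinearly convergent if the multipliers are bounded and the limiting matrices are nonsingular. The Slater condition and a positive definite Jacobian suffice, for suitable parameters of $g$. For inequality constraints, with Lipschitz Jacobian and constraint Hessians, the rate is Q-quadratic. Among the choices $\sigma=g^\tau$, only $\tau=1$ gives superlinear convergence on the whole class.

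**Key Words.** Variational inequality problems, D-gap function, generalized Hessian, degenerate constraints, superlinear convergence.

## 1. Introduction

Given a continuously differentiable mapping $F:\Re^n\to\Re^n$ and a nonempty closed convex set $S$, we consider the variational inequality problem (VIP) of finding $x\in S$ with $-F(x)\in N_S(x)$. Here $N_S$ is the normal cone. We write $\Pi_S$ for the projection onto $S$, and $\nabla$ for transposed Jacobians.

Fix $0<\alpha<\beta$. For $\gamma\in\{\alpha,\beta\}$ put
$$z_\gamma(x)=x-\gamma^{-1}F(x),\qquad y_\gamma(x)=\Pi_S(z_\gamma(x)),\qquad f_\gamma(x)=\max_{y\in S}\Big\{\langle F(x),x-y\rangle-\frac\gamma2\|x-y\|^2\Big\}.$$
The maximum is attained at $y_\gamma(x)$. The D-gap function $g=f_\alpha-f_\beta$ of Peng [16] and Yamashita, Taji and Fukushima [25] is nonnegative, vanishes exactly at the solutions, and has the continuous gradient
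$$G(x)=(\nabla F(x)-\alpha I)(y_\beta(x)-y_\alpha(x))+(\beta-\alpha)(x-y_\beta(x)).\tag{1.1}$$

Sun, Fukushima and Qi [20] constructed a Newton method for $g$ when $S$ is given by $C^2$ convex inequalities $h_i\le0$. Let $\lambda$ be a multiplier for the projection $y=\Pi_S(z)$. Let $J$ be a set of active indices that contains the support of $\lambda$ and has linearly independent gradients. Their *computable generalized Jacobian* of $\Pi_S$ at $z$ consists of the matrices
$$P=C^{-1}-C^{-1}D_J\big(D_J^TC^{-1}D_J\big)^{-1}D_J^TC^{-1},\qquad C=I+\sum_i\lambda_i\nabla^2h_i(y),\quad D_J=\nabla h_J(y).\tag{1.2}$$
Their *computable generalized Hessian* $H_Cg(x)$ consists of the matrices
$$V=(\beta-\alpha)I-\beta^{-1}(\beta I-\nabla F(x))P_\beta(\beta I-\nabla F(x))^T+\alpha^{-1}(\alpha I-\nabla F(x))P_\alpha(\alpha I-\nabla F(x))^T,\tag{1.3}$$
where $P_\gamma$ is a matrix (1.2) at $z_\gamma(x)$. They proved that $x^+=x-V^{-1}G(x)$ converges superlinearly near a solution $x^*$ if all members of $H_Cg(x^*)$ are positive definite and the constant rank constraint qualification (CRCQ) holds at $x^*$.

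These matrices can be formed whenever multipliers exist. It is therefore natural to ask whether the method needs the CRCQ and, if so, whether some equally computable matrix does not. We study this for
$$S=\{y\in\Re^n\mid h(y)\in K\},\tag{1.4}$$
under two standing assumptions.

**(A1)** The set $K\subseteq\Re^m$ is closed and convex, and $h$ is twice continuously differentiable. The function $\langle\lambda,h(\cdot)\rangle$ is convex whenever $\lambda$ is normal to $K$ at some point.

**(A2)** The set $K$ is definable in an o-minimal structure on the real field. For example, $K$ may be semialgebraic.

The setting of [20] is $K=\Re^m_-$. Convex semidefinite, second-order cone and exponential cone constraints are also covered. The mappings $F$ and $h$ need not be definable.

Our remedy is to replace $D_J^TC^{-1}D_J$ in (1.2) by $\sigma I+D_J^TC^{-1}D_J$, with
$$\sigma=g(x).$$
Section 2 gives the corresponding formula for general $K$. The results are as follows.

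i) With bounded multipliers and nonsingular limiting matrices, the regularized method is locally Q-superlinearly convergent (Theorem 4.1). This holds under the Slater condition if $\nabla F(x^*)$ is positive definite, $\alpha$ is small and $\beta$ is large. We assume no rank condition, constraint nondegeneracy, strict complementarity, or uniqueness or calmness of multipliers. The rate is Q-quadratic if $K=\Re^m_-$ and $\nabla F$, $\nabla^2h_i$ are locally Lipschitz.

ii) Without the CRCQ, the method of [20] can cycle, even for $C^\infty$ data with a Slater point. In our example, no matrix depending only on $S$ and $z$ is a Newton derivative of $\Pi_S$ at all points (Theorem 5.1).

iii) The exponent in $\sigma=g(x)^\tau$ is forced. Every $\tau>1$ produces divergence for a pair of $C^2$ inequalities. Every $0<\tau<1$ produces merely linear convergence for some affine $h$ and nonpolyhedral semialgebraic $K$ (Theorems 5.1 and 5.2).

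Earlier results supply semismoothness of $\Pi_S$ under the CRCQ [15], under constraint nondegeneracy [13], or when $S$ itself is definable [1]. The last of these gives no formula for a Jacobian and excludes general $C^2$ constraints. For slices of the semidefinite cone, the order of semismoothness can be arbitrarily small [2]. In our class $\Pi_S$ need not be semismooth at all.

The idea of regularizing the multiplier block comes from stabilized sequential quadratic programming (SQP); see Wright [21], Hager [10], Fernández and Solodov [9], and also [11, 22]. For finitely many inequalities, those methods need no constraint qualification. For nonpolyhedral constraints, the closest results we know use the strict Robinson condition [23], a weak version of it [8], or a unique multiplier with a calm multiplier mapping [14]. These works treat nonconvex problems and do not project onto $S$, so our results do not contain theirs.

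The customary stabilization parameter is proportional to the residual, which corresponds to $\tau=1/2$. By iii), that scale is wrong for the present iteration. A squared residual appears in the Levenberg–Marquardt method of [24], where it serves to handle nonisolated solutions.

Like [20], our iteration uses two exact projections with their multipliers, followed by linear algebra. Methods such as [17] need no constraint qualification, but solve a linearized VIP at each step.

Section 2 contains the main estimate, which concerns $\Pi_S$ alone. Section 3 introduces the regularized Hessian, and Section 4 proves local convergence. Section 5 gives the counterexamples, and Section 6 globalizes the method.

## 2. A regularized generalized Jacobian for the projection operator

For $z\in\Re^n$ and $y=\Pi_S(z)$, the set of multipliers is
$$\mathcal M(z)=\{\lambda\in N_K(h(y))\mid z-y=\nabla h(y)\lambda\}.$$
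Let $\partial$ denote the Clarke Jacobian [3]. Given $\sigma>0$, choose
$$\lambda\in\mathcal M(z),\qquad W\in I-\partial\Pi_K(h(y)+\sigma\lambda),$$
and set
$$P=\big(C+\sigma^{-1}DWD^T\big)^{-1},\qquad C=I+\sum_i\lambda_i\nabla^2h_i(y),\qquad D=\nabla h(y).\tag{2.1}$$
By (A1), $C\succeq I$. The matrix $P^{-1}$ is a generalized Hessian of the augmented Lagrangian of the projection problem, and it involves only the Jacobian of the simple projection $\Pi_K$.

For $K=\Re^m_-$, the matrix $W$ is diagonal. Its $i$-th entry is $1$ if $\lambda_i>0$, is $0$ if $h_i(y)<0$, and is arbitrary in $[0,1]$ otherwise. If $W$ is the indicator of an index set $J$, the Woodbury identity gives
$$P=C^{-1}-C^{-1}D_J\big(\sigma I+D_J^TC^{-1}D_J\big)^{-1}D_J^TC^{-1}.\tag{2.2}$$
The columns of $D_J$ may now be dependent.

An implementation may admit only some of the pairs $(\lambda,W)$. We regard this choice as fixed, and write $\partial_\sigma\Pi_S(z)$ for the set of matrices (2.1) obtained from admitted pairs. Our only constraint qualification, at a point $\bar z$, is the following.

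**(M)** For $z$ near $\bar z$ and $\sigma>0$, at least one pair is admitted, and the admitted multipliers are uniformly bounded.

Under the Slater condition, $h(\hat y)\in\operatorname{int}K$ for some $\hat y$, all pairs may be admitted. Indeed, suppose that the ball of radius $\varepsilon$ about $h(\hat y)$ lies in $K$. For $\lambda\in N_K(h(y))$, (A1) gives
$$\varepsilon\|\lambda\|\le\langle\lambda,h(y)-h(\hat y)\rangle\le\|\nabla h(y)\lambda\|\,\|y-\hat y\|.$$
This bounds the multipliers, and gives their existence by [18, Theorem 6.14].

More generally, suppose that $\operatorname{dist}(y,S)\le c\operatorname{dist}(h(y),K)$ near $\Pi_S(\bar z)$. Exact penalization then gives a multiplier of norm at most $c\|z-\Pi_S(z)\|$. So (M) holds if only multipliers of least norm are admitted.

**Lemma 2.1** *Let $\sigma>0$, $p\in K$, $\lambda\in N_K(p)$ and $W\in I-\partial\Pi_K(p+\sigma\lambda)$. Let $D$ be any $n\times m$ matrix, let $C\succeq I$ be symmetric, and put $P=(C+\sigma^{-1}DWD^T)^{-1}$. Then $W$ is symmetric and*
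$$0\preceq W\preceq I,\qquad W\lambda=\lambda,\qquad 0\prec P\preceq I,\qquad \|PDW\|\le\sqrt\sigma.\tag{2.3}$$

**Proof.** The mapping $\Pi_K$ is nonexpansive and is the gradient of a convex function. Wherever its Jacobian exists, it is therefore symmetric with eigenvalues in $[0,1]$. At such a point $a$ the Jacobian annihilates $a-\Pi_K(a)$, because $\Pi_K$ is constant on the ray from $\Pi_K(a)$ through $a$. These properties pass to limits and convex combinations. Since $\Pi_K(p+\sigma\lambda)=p$, the assertions about $W$ follow. Finally $P^{-1}\succeq I$, and
$$(PDW)(PDW)^T\preceq PDWD^TP\preceq\sigma P\preceq\sigma I.\qquad\square$$

We use four facts about definable sets and functions. The first three can be found in [7].

**(D1)** Definability is preserved by first-order formulas. A definable function on $(0,t_0)$ is $C^1$, and constant or strictly monotone, on a smaller interval $(0,t_1)$. In particular, it has a limit in $[-\infty,\infty]$ at $0$.

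**(D2)** A point in the closure of a definable set is the limit of a definable curve in that set. A definable set-valued mapping with nonempty values has a definable selection.

**(D3)** A semialgebraic function that tends to $0$ as $t\downarrow0$ is $O(t^\delta)$ for some $\delta>0$.

**(D4)** Let $\Phi$ be definable and locally Lipschitz, and let $a(t)$ be a $C^1$ curve. Then, for almost every $t$, we have $\frac d{dt}\Phi(a(t))=U\dot a(t)$ for all $U\in\partial\Phi(a(t))$.

Fact (D4) is [5, Theorem 5.8] applied to each component, since the rows of $U$ are Clarke subgradients of the components.

**Lemma 2.2** *If $f$ is definable on $(0,t_0)$ and $f(t)=O(t^k)$ for an integer $k\ge0$, then*
$$t\dot f(t)=kf(t)+o(t^k).$$

**Proof.** The function $\varphi=f/t^k$ is bounded, and $t\dot\varphi$ has a limit by (D1). A nonzero limit would make $\varphi$ unbounded. Hence $t\dot\varphi\to0$, which is the assertion. □

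We can now prove the main estimate. Combining curve selection with a chain rule is the method of [1, 4]. The additional step here is to replace $h$ by its Taylor polynomial and to treat the remainders as free variables. The regularization absorbs these variables.

**Theorem 2.1** *Suppose that (M) holds at $\bar z$, and let $c>0$. As $t\downarrow0$,*
$$\Pi_S(z)-\Pi_S(\bar z)-P(z-\bar z)=o(t),\tag{2.4}$$
*uniformly over $\|z-\bar z\|\le ct$ and $P\in\partial_{t^2}\Pi_S(z)$. If $K$ is semialgebraic and all $\nabla^2h_i$ are locally Lipschitz, the left-hand side is $O(t^{1+\delta})$ for some $\delta>0$.*

**Proof.** Increase $c$ so that it bounds the admitted multipliers. Let $\bar y=\Pi_S(\bar z)$. Let $\hat h(u)$ be the Taylor polynomial of degree two of $u\mapsto h(\bar y+u)$, and put $\hat C(\lambda)=I+\sum_i\lambda_i\nabla^2h_i(\bar y)$.

For $t,\eta>0$, consider all tuples $(d,u,p,\lambda,D,C,W)$, with $C\succeq I$ symmetric, that satisfy
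$$\|d\|\le ct,\qquad\|u\|\le ct,\qquad\|\lambda\|\le c,\tag{2.5}$$
$$\|p-\hat h(u)\|\le\eta t^2,\qquad\|D-\nabla\hat h(u)\|\le\eta t,\qquad\|C-\hat C(\lambda)\|\le\eta,\tag{2.6}$$
$$\bar z-\bar y+d-u=D\lambda,\qquad\lambda\in N_K(p),\qquad W\in I-\partial\Pi_K(p+t^2\lambda).\tag{2.7}$$
For such a tuple put $P=(C+t^{-2}DWD^T)^{-1}$. Let $\omega(t,\eta)$ be the supremum of $\|u-Pd\|/t$ over these tuples, and let it be $0$ if there are none.

The function $\omega$ is bounded by $2c$. It is definable, because $\hat h$ is a polynomial and the graphs of $N_K$ and $\partial\Pi_K$ are definable. For $\partial\Pi_K$, use Carathéodory's theorem to express the convex hull. We claim that
$$\omega(t,\eta)\to0\quad\text{as }(t,\eta)\to(0,0).\tag{2.8}$$

Suppose not. Then, for some $\varepsilon>0$, the origin lies in the closure of $\{\omega>\varepsilon\}$. By (D2) there is a definable curve in this set that tends to the origin, and by (D1) it can be parametrized by $t$. Applying (D2) again, we obtain a definable function $\eta(t)\to0$ and a definable family of tuples satisfying (2.5)–(2.7) and
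$$\|u-Pd\|>\varepsilon t\tag{2.9}$$
for all small $t$. We may take all components to be $C^1$.

Lemma 2.2 and (2.5) give
$$t\dot u=u+o(t),\qquad t\dot d=d+o(t),\qquad t\dot\lambda=o(1).\tag{2.10}$$
In particular, $\dot u$ is bounded. By the same lemma and (2.6), the derivative of $p-\hat h(u)$ is $o(t)$, and the derivative of $D-\nabla\hat h(u)$ is $o(1)$. Differentiating $p$ and the first relation in (2.7), and using (2.6) once more, we get
$$\dot p=D^T\dot u+o(t),\qquad\dot d=C\dot u+D\dot\lambda+o(1).\tag{2.11}$$

Next apply (D4) to the identity $\Pi_K(p+t^2\lambda)=p$. For almost every $t$,
$$\dot p=(I-W)(\dot p+2t\lambda+t^2\dot\lambda).$$
Since $W\lambda=\lambda$, this becomes $t^2\dot\lambda=W(\dot p+t^2\dot\lambda)$. By (2.10) and (2.11),
$$t^2\dot\lambda=W(D^T\dot u+e),\qquad e=o(t).$$
Substituting into the second relation of (2.11) yields
$$\dot d=P^{-1}\dot u+t^{-2}DWe+o(1).$$
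Now $\|P\|\le1$ and $\|PDW\|\le t$ by (2.3). Hence $P\dot d-\dot u\to0$ as $t\downarrow0$ outside a null set. By (2.10), $u-Pd=o(t)$ along the same values of $t$. This contradicts (2.9) and proves (2.8).

Finally, let $z$ and $P$ be as in the theorem, and put
$$y=\Pi_S(z),\qquad d=z-\bar z,\qquad u=y-\bar y,\qquad p=h(y).$$
Together with $\lambda,D,C,W$ from (2.1), these satisfy (2.5) and (2.7). By Taylor's theorem, they satisfy (2.6) with some $\eta=\eta_0(t)\to0$ that is independent of $z$ and $P$. So (2.8) gives (2.4).

If the Hessians are locally Lipschitz, we can take $\eta_0(t)=Lt$ for a constant $L$. If $K$ is semialgebraic, so is $\omega(t,Lt)$, and (D3) gives the last assertion. □

For inequality constraints there is an elementary proof with the best order.

**Theorem 2.2** *In Theorem 2.1, suppose that $K=\Re^m_-$ and that all $\nabla^2h_i$ are locally Lipschitz. Then the left-hand side of (2.4) is $O(t^2)$.*

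**Proof.** Keep the notation $d,u,y,\bar y$, and put $\bar D=\nabla h(\bar y)$. Then $d$, $u$ and $D-\bar D$ are $O(t)$. Expanding $z-y=D\lambda$ gives
$$d=Cu+w+O(t^2),\qquad w=\bar D\lambda-(\bar z-\bar y).$$
In particular $w=O(t)$, and
$$u-Pd=(I-PC)u-Pw+O(t^2).\tag{2.12}$$
We bound the two terms separately. The constants are uniform because there are finitely many index sets.

Let $L$ be the support of $\lambda$. The distance from $\bar z-\bar y$ to the range of $\bar D_L$ is at most $\|w\|=O(t)$. This distance takes finitely many values, so it is zero for small $t$. Hence $w=\bar D\xi$ for some $\xi=O(t)$ supported in $L$. Since $W\xi=\xi$, (2.3) gives
$$Pw=PDW\xi+O(t^2)=O(t^2).$$

Let $J=\{i\mid W_{ii}>0\}$. These constraints are active at $y$, and hence at $\bar y$ for small $t$. Thus $\bar D_J^Tu=O(t^2)$, and we can choose $v=O(t^2)$ with $\bar D_J^Tv=\bar D_J^Tu$. The trapezoidal rule gives
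$$0=h_J(y)-h_J(\bar y)=\tfrac12(D_J+\bar D_J)^Tu+O(t^3).$$
Consequently $D_J^T(u+v)=O(t^3)$. Since $I-PC=t^{-2}PDWD^T$, and $W$ vanishes outside $J$, (2.3) gives
$$(I-PC)u=t^{-2}PDW\,D^T(u+v)-(I-PC)v=O(t^2).$$
The result follows from (2.12). □

## 3. A regularized generalized Hessian for the D-gap function

For $\sigma>0$, let $H_\sigma g(x)$ be the set of matrices (1.3) with
$$P_\alpha\in\partial_\sigma\Pi_S(z_\alpha(x)),\qquad P_\beta\in\partial_\sigma\Pi_S(z_\beta(x)).$$
At a solution $x^*$, let $H_0g(x^*)$ be the set of all limits of matrices $V_j\in H_{\sigma_j}g(x^j)$ with $x^j\to x^*$ and $\sigma_j\downarrow0$. By (2.3), the sets $H_\sigma g(x)$ are bounded near $x^*$, uniformly in $\sigma$.

The test of [20, Theorem 3.1] carries over unchanged.

**Lemma 3.1** *Suppose that*
$$\lambda_{\min}\big(\nabla F(x^*)+\nabla F(x^*)^T\big)>\alpha+\beta^{-1}\|\nabla F(x^*)\|^2.\tag{3.1}$$
*Then every matrix in $H_0g(x^*)$ is positive definite.*

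**Proof.** Since $P_\alpha\succeq0$ and $P_\beta\preceq I$, every $V\in H_\sigma g(x)$ satisfies
$$V\succeq\nabla F(x)+\nabla F(x)^T-\alpha I-\beta^{-1}\nabla F(x)\nabla F(x)^T.$$
Let $x\to x^*$. □

If $\nabla F(x^*)$ is positive definite, then (3.1) holds for small $\alpha$ and large $\beta$.

**Remark 3.1.** Suppose that $K=\Re^m_-$ and that the CRCQ holds at $x^*$. Admit only the multipliers and index sets used in (1.2). By [15] (see [20, Lemma 2.1]), an index set admitted near $z_\gamma(x^*)$ is also admitted at $z_\gamma(x^*)$. So (M) holds, and letting $\sigma\downarrow0$ in (2.2) gives $H_0g(x^*)\subseteq H_Cg(x^*)$. Thus the hypotheses of [20, Theorem 4.1] imply those of Theorem 4.1 below.

The next bounds are of a standard type [25].

**Lemma 3.2** *For $x$ near a solution $x^*$, we have $g(x)=O(\|x-x^*\|^2)$ and $\|G(x)\|^2=O(g(x))$.*

**Proof.** Use $y_\alpha$ as a trial point in $f_\beta$. Use $y_\beta$ as a trial point in $f_\alpha$, together with strong concavity. This gives
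$$\frac{\beta-\alpha}2\|x-y_\beta\|^2+\frac\alpha2\|y_\alpha-y_\beta\|^2\le g(x)\le\frac{\beta-\alpha}2\|x-y_\alpha\|^2.$$
The first assertion holds because $y_\alpha$ is locally Lipschitz and $y_\alpha(x^*)=x^*$. The second follows from (1.1). □

## 4. Local superlinear convergence of a generalized Newton method

We study the iteration
$$x^{k+1}=x^k-V_k^{-1}G(x^k),\qquad V_k\in H_{\sigma_k}g(x^k),\qquad\sigma_k=g(x^k),\tag{4.1}$$
which stops if $g(x^k)=0$. We say that the data are *Lipschitzian* if $\nabla F$ and all $\nabla^2h_i$ are Lipschitz near $x^*$.

**Lemma 4.1** *Let $x^*$ be a solution, suppose that (M) holds at $z_\alpha(x^*)$ and $z_\beta(x^*)$, and let $c>0$. As $t\downarrow0$,*
$$G(x)-V(x-x^*)=o(t),$$
*uniformly over $\|x-x^*\|\le ct$ and $V\in H_{t^2}g(x)$. For Lipschitzian data, the left-hand side is $O(t^{1+\delta})$ for some $\delta>0$ if $K$ is semialgebraic, and $O(t^2)$ if $K=\Re^m_-$.*

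**Proof.** Put $e=x-x^*$ and
$$r_\gamma=y_\gamma(x)-x^*-P_\gamma\big(I-\gamma^{-1}\nabla F(x)\big)^Te.$$
From (1.1) and (1.3),
$$G(x)-Ve=(\alpha I-\nabla F(x))r_\alpha-(\beta I-\nabla F(x))r_\beta.$$
Moreover,
$$\big(I-\gamma^{-1}\nabla F(x)\big)^Te=z_\gamma(x)-z_\gamma(x^*)+o(t),$$
and the remainder is $O(t^2)$ for Lipschitzian data. Since $x^*=\Pi_S(z_\gamma(x^*))$ and $\|P_\gamma\|\le1$, Theorems 2.1 and 2.2 give the required bounds on $r_\gamma$. □

**Theorem 4.1** *Assume (A1) and (A2), and let $x^*$ be a solution of the VIP. Suppose that (M) holds at $z_\alpha(x^*)$ and $z_\beta(x^*)$, and that every matrix in $H_0g(x^*)$ is nonsingular. These two conditions hold, in particular, under the Slater condition and (3.1).*

*Then, for $x^0$ sufficiently near $x^*$, the iteration (4.1) is well defined and either stops at $x^*$ or converges to $x^*$ Q-superlinearly. For Lipschitzian data, the Q-order is greater than one if $K$ is semialgebraic, and the convergence is Q-quadratic if $K=\Re^m_-$.*

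**Proof.** By boundedness and the definition of $H_0g(x^*)$, there is $c_1$ such that $\|V^{-1}\|\le c_1$ whenever $V\in H_\sigma g(x)$, $x$ is near $x^*$ and $\sigma$ is small.

First apply Lemma 4.1 with $t=\|x-x^*\|$. It shows that $\|G(x)\|\ge\|x-x^*\|/(2c_1)$ near $x^*$. By Lemma 3.2, there is then $c_2$ such that
$$c_2^{-1}\|x-x^*\|^2\le g(x)\le c_2\|x-x^*\|^2\tag{4.2}$$
near $x^*$.

We may therefore apply Lemma 4.1 again, now with $t=\sqrt{g(x)}$. For $x\ne x^*$ and $V\in H_{g(x)}g(x)$,
$$\|x-V^{-1}G(x)-x^*\|\le c_1\|G(x)-V(x-x^*)\|=o(\|x-x^*\|).$$
Hence a small ball about $x^*$ is invariant, and the convergence is Q-superlinear. The other rates follow from the sharper bounds in Lemma 4.1. □

The proof also applies if $\sigma_k$ lies between two fixed positive multiples of $g(x^k)$.

## 5. Necessity of the regularization and of its exponent

Let $\mathrm N_\tau$ denote the iteration (4.1) with $\sigma_k=g(x^k)^\tau$. We write $a\asymp b$ if $a/b$ lies between two positive constants.

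Throughout this section,
$$n=2,\qquad F(x)=x,\qquad\alpha=\tfrac14,\qquad\beta=1,\qquad x^*=(0,1).$$
Condition (3.1) holds, and all our sets have Slater points. So the hypotheses of Theorem 4.1 are satisfied, and (4.2) is available.

With $y=\Pi_S(-3x)$ and $P=P_\alpha$, formulas (1.1) and (1.3) reduce to
$$G(x)=\tfrac34(x-y),\qquad V=\tfrac34(I+3P).$$
In particular, $g$ is strongly convex. The Newton step is
$$x^+=x-(I+3P)^{-1}(x-y)=y+3(I+3P)^{-1}P(x-y).\tag{5.1}$$

The first example has infinitely many corners accumulating at $x^*$. In this it resembles Shapiro's nondifferentiable projection [19] and Kummer's cycling example for Newton's method [12].

**Theorem 5.1** *(i) There is a set $S$, given by two $C^\infty$ convex inequalities with a Slater point, for which the method of [20] has attracting cycles of period two in every neighborhood of $x^*$. Near these cycles $g$ is quadratic, and the method uses its true Hessian.*

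*(ii) For this set, $\Pi_S$ is not semismooth at $z^*=-3x^*$. Moreover, no matrix function $P(\cdot)$ satisfies*
$$\Pi_S(z)-\Pi_S(\bar z)-P(z)(z-\bar z)=o(\|z-\bar z\|)\quad\text{as }z\to\bar z\tag{5.2}$$
*at every $\bar z$ in a neighborhood of $z^*$.*

*(iii) There is a set $S$, given by two $C^2$ convex inequalities with a Slater point, with the following property. For each $\tau>1$, every neighborhood of $x^*$ contains a nonempty open set of starting points from which $\mathrm N_\tau$ does not converge.*

**Proof.** Let $\phi(s)=\sqrt{1+s^2/2}$, and put
$$h_1(y)=\phi(y_1)+\zeta(y_1)-y_2,\qquad h_2(y)=\phi(y_1)-\zeta(y_1)-y_2.$$
Here $\zeta=\varepsilon\chi\zeta_0$, where $\chi$ is an even smooth cutoff that equals one near $0$ and is supported in $[-\frac12,\frac12]$. We take
$$\zeta_0(s)=e^{-1/s^2}\sin\frac1{|s|}\quad\text{for (i) and (ii)},\qquad\zeta_0(s)=\frac{s^2\sin\log|s|}{\log|s|}\quad\text{for (iii)},$$
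with $\zeta_0(0)=0$. These functions are $C^\infty$ and $C^2$, respectively.

Since $\phi''=1/(2\phi^3)>0$, both $h_i$ are convex when $\varepsilon>0$ is small. The set $S=\{y_2\ge\phi(y_1)+|\zeta(y_1)|\}$ has a Slater point and is symmetric about the vertical axis. Its point of least norm is $x^*$, which therefore solves the VIP.

The function $\zeta$ has simple zeros $s_j\downarrow0$. Fix a small one, $s=s_j$, and put $b=\zeta'(-s)$, so that $0<|b|\le s\le1$. Let $B_\pm$ be the open discs of radius $|b|/2$ about the corners
$$v_\pm=(\pm s,\phi(s)).$$
The constraint gradients at $v_-$ are $(-\phi'(s)\pm b,-1)$. Since $\phi'=s/(2\phi)$, we have
$$-3v_+-v_-=4\phi(s)\,(-\phi'(s),-1).$$
For $x=v_++e\in B_+$, the equation $-3x-v_-=\nabla h(v_-)\lambda$ thus has the unique solution given by
$$\lambda_1+\lambda_2=4\phi(s)+3e_2>2,\qquad|\lambda_1-\lambda_2|=\frac{3|e_1-\phi'(s)e_2|}{|b|}<2.$$
Both multipliers are positive. Hence $\Pi_S(-3x)=v_-$ on $B_+$. By symmetry, $\Pi_S(-3x)=v_+$ on $B_-$.

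(i) On $B_\pm$, the only possible index set in (1.2) is $J=\{1,2\}$, which gives $P=0$. By (5.1), the method maps $B_+$ to $v_-$ and $B_-$ to $v_+$. On these discs $G$ is affine, with Jacobian $\frac34I=V$. Letting $j\to\infty$ proves (i).

(ii) Put $z_j=-3(s_j,\phi(s_j))$. The projection is constant near $z_j$, whereas
$$\|\Pi_S(z_j)-\Pi_S(z^*)\|\ge s_j\asymp\|z_j-z^*\|.$$
So $\Pi_S$ is not semismooth at $z^*$.

Suppose that (5.2) holds at each $z_j$ with $j$ large. Choose $z_j'=z_j+\varepsilon_j(z_j-z^*)$, with $0<\varepsilon_j<1$ so small that $\Pi_S(z_j')=\Pi_S(z_j)$ and
$$\|P(z_j')(z_j'-z_j)\|\le\|z_j'-z_j\|/j.$$
The vector $z_j'-z^*$ is parallel to $z_j'-z_j$, so $P(z_j')(z_j'-z^*)=o(s_j)$. Hence (5.2) fails at $z^*$.

(iii) Now $s_j=e^{-j\pi}$ and $|b|\asymp s/|\log s|$. For $x\in B_+$ we have $W=I$, $|\det D|=2|b|$ and $\|D\|=O(1)$. Therefore
$$\|P\|\le\sigma\|(DD^T)^{-1}\|=O(\sigma/b^2).$$
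Also $\|x-v_-\|=O(s)$ and $\sigma=g(x)^\tau=O(s^{2\tau})$. By (5.1),
$$\frac{\|x^+-v_-\|}{|b|}=O\Big(\frac{s^{2\tau+1}}{|b|^3}\Big)=O\big(s^{2\tau-2}|\log s|^3\big)\to0.$$
For large $j$, the iteration thus maps $B_+$ into $B_-$ and, by symmetry, $B_-$ into $B_+$. These discs are a positive distance apart. □

Part (ii) shows that some information beyond $S$ and $z$ is needed. In (4.1) it is supplied by $g(x)$, which measures the distance to the solution.

The second example shows that too much regularization erases the curvature of $S$. It also shows that the Q-order in Theorem 4.1 can be arbitrarily close to one.

**Theorem 5.2** *Let $\kappa\in(0,\frac12)$ be rational. There are a closed convex semialgebraic set $K\subset\Re^3$ and an affine mapping $h$, satisfying the Slater condition, for which the following holds. Let $x^0=x^*+e$, where $e\ne0$ is sufficiently small and $|e_2|\le|e_1|$.*

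*(i) If $0<\tau<1-\kappa$, then $\mathrm N_\tau$ converges to $x^*$ with $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to3/5$.*

*(ii) The iteration $\mathrm N_1$ converges to $x^*$ with $\|x^{k+1}-x^*\|\asymp\|x^k-x^*\|^{1+2\kappa}$.*

**Proof.** Put $\psi(v)=|v|^\kappa$ and
$$\theta(a,b)=\max_{v\in\Re}\Big\{av+b\psi(v)-\frac{v^2}2\Big\},\qquad K=\operatorname{epi}\theta,\qquad h(y)=(y_1,0,y_2-1).$$
The function $\theta$ is finite, convex and semialgebraic, and $\theta(a,0)=a^2/2$. So $S=\{y_2\ge1+y_1^2/2\}$, the point $(0,2)$ is a Slater point, and $x^*$ is the solution.

Let $x=x^*+e$ with $e$ as in the statement. Write $y=\Pi_S(-3x)=(a,1+a^2/2)$ and $-3x-y=\nu(a,-1)$. Comparing coordinates gives
$$\nu=4+O(\|e\|),\qquad a=-\tfrac35e_1+O(\|e\|^2).\tag{5.3}$$
In particular, $a\ne0$ and $|a|\asymp\|e\|$. By (4.2), $\sigma\asymp|a|^{2\tau}$.

At $(a,0)$, the maximizer defining $\theta$ is $v=a$, and it is unique and nondegenerate. By the implicit function theorem, $\theta$ is smooth near $(a,0)$, with
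$$\nabla\theta(a,0)=(a,\psi(a)),\qquad\nabla^2\theta(a,0)=\begin{pmatrix}1\\\psi'(a)\end{pmatrix}\begin{pmatrix}1\\\psi'(a)\end{pmatrix}^T.$$
Put $N=(a,\psi(a),-1)$ and $Z=(1,\psi'(a),0)$, and let $Z_0$ be the component of $Z$ orthogonal to $N$. The unique multiplier is $\lambda=\nu N$.

Near $h(y)$, the set $K$ is given by one smooth constraint with gradient $N$ and Hessian $ZZ^T$. Hence $\Pi_K$ is smooth near $h(y)+\sigma\nu N$. Its Jacobian there annihilates $N$ and equals $(I+\sigma\nu Z_0Z_0^T)^{-1}$ on $N^\perp$. Consequently,
$$W=\frac{NN^T}{\|N\|^2}+\sigma\mu Z_0Z_0^T,\qquad\mu=\frac\nu{1+\sigma\nu\|Z_0\|^2}.$$
Since $\langle Z,N\rangle=O(|a|^{2\kappa-1})$, we have $\|Z_0\|^2\asymp|a|^{2\kappa-2}$.

Here $C=I$ and $D\xi=(\xi_1,\xi_3)$. Thus
$$DN=(a,-1),\qquad DZ_0=(1,0)-\frac{\langle Z,N\rangle}{\|N\|^2}(a,-1).$$
In the orthonormal basis obtained by normalizing $(1,a)$ and $(a,-1)$, the matrix $A=P^{-1}$ therefore has entries
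$$A_{11}=1+\frac\mu{1+a^2},\qquad A_{12}=O(\mu|a|^{2\kappa-1}),\qquad A_{22}\ge\frac1{2\sigma}.$$
Because $\sigma\mu\le\|Z_0\|^{-2}$, we have $A_{12}/A_{22}=O(|a|)$. Block inversion now gives, in the standard basis,
$$P=\operatorname{diag}(\rho,0)+O(|a|+\sigma),\qquad\rho=\big(A_{11}-A_{12}^2/A_{22}\big)^{-1}\in(0,1].$$
Inserting this and (5.3) into (5.1), we obtain
$$x^+-x^*=\Big(\frac{3(\rho-1/5)}{1+3\rho}\,e_1,\ 0\Big)+O\big(\|e\|^2+\sigma\|e\|\big).\tag{5.4}$$

(i) Here $\sigma\|Z_0\|^2\asymp|a|^{2(\tau+\kappa-1)}\to\infty$, so $\mu\to0$. Since $1\le1/\rho\le1+\mu$, we get $\rho\to1$. By (5.4),
$$x^+-x^*=(\tfrac35e_1,0)+o(\|e\|).$$

(ii) Here $\sigma\asymp a^2$. So $\nu-\mu\asymp|a|^{2\kappa}$ and $A_{12}^2/A_{22}=O(|a|^{4\kappa})$. Since $2\kappa<1$, it follows that $\rho-\frac15\asymp|a|^{2\kappa}$. By (5.4), the first component of $x^+-x^*$ has modulus $\asymp\|e\|^{1+2\kappa}$, and the second is $O(\|e\|^2)$.

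In both cases the new error is smaller and again satisfies the conditions on $e$. The assertions follow by induction. □

In both examples the pair $(\lambda,W)$ defining $P_\alpha$ is unique, so no selection rule avoids the failure. Theorems 4.1, 5.1 and 5.2 together give the following.

**Corollary 5.1** *Let $\tau>0$. The iteration $\mathrm N_\tau$ is locally Q-superlinearly convergent for every VIP satisfying (A1), (A2), the Slater condition and (3.1) if and only if $\tau=1$.*

This is a statement about the class as a whole. It does not exclude other exponents for a particular set $K$, or for smoother $h$.

## 6. A globally convergent algorithm

We globalize (4.1) by the descent test of De Luca, Facchinei and Kanzow [6]. Fix $\eta_1,\eta_2\in(0,1)$. Given $x^k$, proceed as follows.

1. If $G(x^k)=0$, stop. Otherwise choose $V_k\in H_{\sigma_k}g(x^k)$ with $\sigma_k=g(x^k)$.
2. If $V_k$ is nonsingular and $g(x^k-V_k^{-1}G(x^k))\le\eta_1g(x^k)$, take the Newton step.
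3. Otherwise put $x^{k+1}=x^k-s_kG(x^k)$, where $s_k$ is the largest of $1,\frac12,\frac14,\dots$ for which $g(x^{k+1})\le g(x^k)-\eta_2s_k\|G(x^k)\|^2$.

**Theorem 6.1** *Assume (A1), (A2) and the Slater condition. Let $F$ be strongly monotone, and suppose that $F$ is Lipschitz or $S$ is compact. Then, from any starting point, the algorithm stops at or converges to the unique solution $x^*$.*

*If also every matrix in $H_0g(x^*)$ is nonsingular, for example if (3.1) holds, then the Newton step is eventually always taken and the rates of Theorem 4.1 apply.*

**Proof.** Under these assumptions, $g$ has bounded level sets and $x^*$ is its only stationary point [25]. Suppose that the algorithm does not stop. The values $g(x^k)$ decrease, so the iterates are bounded.

If the Newton step is taken infinitely often, then $g(x^k)\to0$. Otherwise the algorithm is eventually steepest descent with the Armijo rule for a $C^1$ function, whose accumulation points are stationary. In either case $x^*$ is the only accumulation point, so $x^k\to x^*$.

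Under the additional hypothesis, the proof of Theorem 4.1 and (4.2) give
$$g\big(x^k-V_k^{-1}G(x^k)\big)=o(g(x^k)).$$
The test in step 2 therefore succeeds for all large $k$. □
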